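# Near-Optimal Last-Iterate Rates for Parameter-free Stochastic Optimization of Variationally Coherent Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a parameter-free stochastic first-order algorithm with a finite-time last-iterate guarantee on every Lipschitz variationally coherent function on $\mathbb R^d$. The rate is governed by a *modulus of coherence* that the algorithm does not know, and for every modulus it is minimax optimal up to the square root of a logarithm. On convex functions the rate is $O(D\sqrt{\ln(2D)/T})$ when the initial distance to a minimizer is $D\ge1$, which is optimal up to a constant. The iterates also converge almost surely on every variationally coherent function, with no restriction on the growth of the gradient, provided that the noise has bounded variance. This strengthens the result of Orabona and Pál (2021), who assume bounded stochastic gradients, obtain the rate $T^{-1/2+\epsilon}$ on convex functions, and give no rate on non-convex ones. The algorithm averages the outputs of an online learner and chooses the averaging weight by betting.

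## 1 Introduction

We study the minimization of a function $F:\mathbb R^d\to\mathbb R$ from stochastic gradients, when nothing is known about the distance $D$ between the initial point $x_0$ and the minimizer $x^*$. The function is *variationally coherent*, meaning that $\langle\nabla F(x),x-x^*\rangle>0$ for all $x\ne x^*$. Such a function can have non-convex level sets and almost flat plateaus far above its minimum.

Orabona and Pál (2021) gave one algorithm with two guarantees, both for stochastic gradients of norm at most $G$. On variationally coherent functions its iterates converge to $x^*$ almost surely. On convex functions its last iterate has expected error $O(G(1+D\ln(1+D))/T^{1-\alpha})$, where $\alpha>1/2$ is fixed in advance and the hidden constant diverges as $\alpha\to1/2$. The convex rate is therefore polynomially suboptimal, and the non-convex guarantee is only asymptotic. They leave the extension to non-Lipschitz functions open.

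We improve both guarantees with a single algorithm. Let $\bar D=\max\{1,D\}$, and let $\omega_F(\lambda)$ be the largest violation of the inequality $F(x)-F(x^*)\le\lambda\langle\nabla F(x),x-x^*\rangle$ on a ball of radius $16\bar D$. If the stochastic gradients have second moment at most $G^2$, then for every $T$,
$$
\mathbf E\Big[\sup_{t\ge T}F(x_t)-F(x^*)\Big]\le C\inf_{\lambda\ge1}\Big\{\omega_F(\lambda)+\lambda G\bar D\sqrt{\ln(2\lambda\bar D)/T}\Big\}.
$$
For convex functions $\omega_F(1)=0$, and we get the optimal rate. For variationally coherent functions $\omega_F(\lambda)\to0$, so the inequality is a quantitative form of almost sure convergence. A lower bound shows that it is tight, up to the logarithmic factor, for every modulus. We also prove almost sure convergence when only the variance of the noise is bounded.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the algorithm and the theorems. Sections 5 and 6 analyze the two components of the algorithm, and Section 7 proves the theorems. Section 8 lists what remains open. The appendices prove three supporting lemmas.

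## 2 Related Work

Almost sure convergence under variational coherence goes back to Bottou (1998) and Zhou et al. (2017, 2020). The work closest to ours is Orabona and Pál (2021). We are not aware of an earlier finite-time last-iterate bound for the whole class.

For convex functions with bounded stochastic gradients, the rate $G\bar D\sqrt{\ln(2\bar D)/T}$ is known. It follows from the parameter-free regret bounds of McMahan and Orabona (2014) and Zhang et al. (2022), and Carmon and Hinder (2024) proved it optimal. It transfers to the last iterate through the averaging scheme of Cutkosky (2019); see also Nesterov and Shikhman (2015). That transfer bounds function gaps by inner products, which variational coherence does not allow. Plain SGD cannot achieve the rate $T^{-1/2}$ at every iterate with any step-size sequence (Kornowski and Shamir, 2026). Parameter-free convex guarantees in high probability are given by Carmon and Hinder (2022) and, for heavy tails, by Zhang and Cutkosky (2022).

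The $\gamma$-quasar-convex functions (Hinder et al., 2020) satisfy $\omega_F(1/\gamma)=0$. For this class, Jin (2020) analyzed SGD and Saad et al. (2025) proved stochastic lower bounds by a divergence decomposition. Our lower bound uses the same kind of argument. Kovalev (2026) combines averaging with AdaGrad on a ball of known radius, and treats quasar-convex functions and gradients that grow with the function gap.

Our algorithm borrows several ideas.

- Betting as an optimization device is from Orabona and Pál (2016). Mixing over betting fractions follows Koolen and van Erven (2015), and learning direction and magnitude separately follows Cutkosky and Orabona (2018).
- A query at a random point of a step estimates the change in function value without bias (Zhang et al., 2020; Cutkosky et al., 2023).
- With exact function values, Nesterov et al. (2021) and Hinder et al. (2020) select an averaging weight by line search. Our bets replace that search.
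- Our radius test is a stochastic relative of the distance certificate of Defazio and Mishchenko (2023).

## 3 Problem Setup and Notation

**Problem Setup.** In round $t=1,2,\dots$ the algorithm queries an iterate $x_t$ and receives a vector $g_t$. Whatever point is queried, the conditional mean of $g_t$, given $x_t$ and everything generated earlier, is $\nabla F(x_t)$. Under the same conditioning, we assume one of the following for a known $G>0$:
$$
\mathbf E\big[\|g_t-\nabla F(x_t)\|^2\mid\cdot\,\big]\le G^2,\tag{V}
$$
$$
\mathbf E\big[\|g_t\|^2\mid\cdot\,\big]\le G^2.\tag{M}
$$
The assumption $\|g_t\|\le G$ of Orabona and Pál (2021) implies (M). In turn, (M) implies (V) and makes $F$ $G$-Lipschitz. Assumption (V) places no restriction on $F$.

**Definition 1 (Coherence).** A continuously differentiable $F$ with a minimizer $x^*$ is *weakly coherent* if $\langle\nabla F(x),x-x^*\rangle\ge0$ for all $x$. It is *variationally coherent* if the inequality is strict whenever $x\neq x^*$.

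**Definition 2 (Modulus of coherence).** Let $D=\|x^*-x_0\|$ and $\bar D=\max\{1,D\}$. For $\lambda\ge1$,
$$
\omega_F(\lambda)=\sup_{\|x-x_0\|\le16\bar D}\big\{F(x)-F(x^*)-\lambda\langle\nabla F(x),x-x^*\rangle\big\}.
$$

Taking $x=x^*$ shows that $\omega_F\ge0$. Moreover,
$$
\lim_{\lambda\to\infty}\omega_F(\lambda)=0\quad\text{for every variationally coherent }F.\tag{1}
$$
Indeed, the part of the ball where $F(x)-F(x^*)\ge\epsilon$ is compact, and the inner product has a positive minimum there. Hence $\omega_F(\lambda)\le\epsilon$ for large $\lambda$.

**Notation.** We write $f=F-F(x^*)$. The Euclidean projection onto the ball of radius $r$ around the origin is $\Pi_r$. A *power of two* is an element of $\{1,2,4,\dots\}$. The letter $C$ denotes a universal constant that can change from line to line.

## 4 Main Results

The algorithm keeps a position $y_t$ and moves it toward a target $z_t$ produced by AdaGrad on a ball. The speed is the total stake of a group of bettors, who bet that the move decreases $F$. The radius of the ball doubles when there is evidence that it is too small.

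Time is divided into *epochs* of doubling length, and each epoch into *phases* of constant radius. In an epoch of length $N$, phase $j$ uses the threshold
$$
b_j(n)=60\big(\sqrt{N/j}+n\sqrt{j/N}\big).
$$
We state the algorithm for $x_0=0$ and $G=1$. In general, one translates the coordinates and divides the gradients by $G$.

---

**Algorithm 1: Averaging by betting**

Set $y_1=0$. For each epoch $k=0,1,2,\dots$, let $N=2^k$ and do the following.

1. Draw $\zeta_k$ independently, with $\mathbf P(\zeta_k=n)=2^{1-n}$ for $n=2,3,\dots$
2. For $i=0,\dots,k$, set $\alpha_i=\frac14\sqrt{2^i/N}$ and $w_{N,i}=2^{-i-1}/\sqrt N$.
3. Let $\rho_k$ be the least power of two with $\rho_k\ge\|y_N\|$. Start phase $j=1$ with $R=\rho_k$ and $z_N=0$.
4. For $t=N,\dots,2N-1$:
   - Set
   $$m_t=\sum_{i=0}^k\alpha_iw_{t,i}+\frac{4\rho_k\zeta_k}{N}\mathbf 1\{j=1\},\qquad h_t=\frac{m_t}{2R\zeta_k}.$$
   - Draw $U_t$ independently and uniformly from $[0,1]$. Set
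   $$x_t=z_t+e^{-U_th_t}(y_t-z_t),\qquad y_{t+1}=z_t+e^{-h_t}(y_t-z_t).$$
   - Query $x_t$ and receive $g_t$. Set
   $$c_t=\frac{\langle g_t,x_t-z_t\rangle}{2R\zeta_k},\qquad w_{t+1,i}=w_{t,i}\,\frac{1+\max\{\alpha_ic_t,-\frac14\}-2\alpha_i^2}{1+10/N}.$$
   - Summing over the $n$ rounds played so far in the current phase, including $t$, set
   $$P=\frac1R\sum_s\langle g_s,x_s\rangle,\qquad\Theta=\Big\|\sum_sg_s\Big\|,\qquad Q=\sum_s\|g_s\|^2.$$
   - If $P+\Theta/8<-b_j(n)$, raise an *alarm*: start phase $j+1$ with radius $2R$ and $z_{t+1}=0$. Otherwise set $z_{t+1}=\Pi_{R/4}\big(z_t-\frac{R}{2\sqrt Q}g_t\big)$, with no move if $Q=0$.

---

Round $t$ uses one stochastic gradient and $O(d+\ln t)$ operations. The only inputs are $x_0$ and $G$.

**Theorem 3 (Convergence without bounded gradients).** *Let $F$ be variationally coherent and assume (V). Then the iterates of Algorithm 1 satisfy $x_t\to x^*$ almost surely.*

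**Theorem 4 (Convergence rate of the last iterate).** *Let $F$ be weakly coherent and assume (M). For all $T\ge1$ and $\lambda\ge1$, Algorithm 1 satisfies*
$$
\mathbf E\Big[\sup_{t\ge T}F(x_t)-F(x^*)\Big]\le C\left(\omega_F(\lambda)+\lambda G\bar D\sqrt{\frac{\ln(2\lambda\bar D)}{T}}\right).
$$
*In particular, if $F$ is convex, the left-hand side is at most $CG\bar D\sqrt{\ln(2\bar D)/T}$.*

The convex statement also holds for non-differentiable $F$ with stochastic subgradients; see the remark after Lemma 8. It is optimal in the following sense (Carmon and Hinder, 2024, Theorem 1). For every algorithm and every $B\ge2$, there are $r\in[1,B]$ and a convex problem with $D\le r$ and $\|g_t\|\le G$ on which the expected error is $\Omega(Gr\sqrt{\min\{\ln B,T\}/T})$.

For a non-convex example, suppose that $\langle\nabla F(x),x-x^*\rangle\ge\kappa f(x)^p$ on the ball of Definition 2, with unknown $\kappa>0$ and $p>1$. Then $\omega_F(\lambda)\le(\kappa\lambda)^{-1/(p-1)}$, and the rate is $\widetilde O(T^{-1/(2p)})$. The next theorem shows that such slower rates are unavoidable, even when the modulus and $D$ are known.

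**Theorem 5 (Lower bound for every modulus).** *Let $G,D>0$, $T\ge1$ and $d\ge\max\{48,16\ln(T+1)\}$. Let $\bar\omega:[1,\infty)\to[0,\infty]$ be arbitrary. For every randomized algorithm that makes $T$ queries and returns $\hat x$, there are a variationally coherent $F$ with $\|x^*-x_0\|=D$ and $\omega_F\le\bar\omega$, and an oracle satisfying (M), such that*
$$
\mathbf E[F(\hat x)]-F(x^*)\ge\frac1{256}\min\left\{GD,\ \inf_{\lambda\ge1}\Big(\bar\omega(\lambda)+\frac{\lambda GD}{\sqrt T}\Big)\right\}.
$$

For $D\ge1$, Theorems 4 and 5 differ by a factor of at most $C\sqrt{\ln(2TD)}$. Indeed, if the infimum is below $GD$, only $\lambda\le\sqrt T$ matters. Otherwise, take $\lambda=1$ and use $\omega_F(1)\le17GD$.

## 5 Adaptive Radius

In the analysis of Algorithm 1 we take $x_0=0$ and $G=1$, and we assume weak coherence and (V). Let $\mathcal F_t$ be the $\sigma$-algebra of everything generated before $U_t$, and $\mathcal G_k$ that of everything generated before $\zeta_k$. Write
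$$
\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_t],\qquad\|Z\|_{2,t}=(\mathbf E_tZ^2)^{1/2}.
$$
When the epoch is fixed, we drop the index from $\zeta_k$ and $\rho_k$.

Since $\alpha_i\le1/4$, all $w_{t,i}$ are positive. So $x_t$ and $y_{t+1}$ lie on the segment $[y_t,z_t]$. By induction, $\|y_t\|$, $\|x_t\|$ and $\|y_{t+1}\|$ are at most the radius $R$ of round $t$. In particular, $|c_t|\le\|g_t\|/\zeta$.

The first lemma holds on every trajectory. It bounds the linearized regret of the iterates by the sum of the outcomes $c_t$, even when $x^*$ is far outside the current ball.

**Lemma 6 (Regret in a phase).** *Consider the first $n\ge0$ rounds of phase $j$, possibly the whole phase. With sums over these rounds, let $S=\sum_sc_s$ and*
$$
X=2\zeta S+b_j(n)+3\sqrt Q.
$$
*Then $X\ge0$ and $\sum_s\langle g_s,x_s-x^*\rangle\le(R+8D)X$.*

Let $\bar R$ be the least power of two with $\bar R\ge8D$, so that $\bar R\le16\bar D$. Call an alarm *false* if it is raised in a phase with $R\ge\bar R$. We measure the excess radius at the start of epoch $k$ by
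$$
\varphi_k=\max\{1,\rho_k/\bar R\}.
$$
The thresholds allow a constant probability of a false alarm in each epoch. This avoids an iterated logarithm in the rate, but the radius must then be able to shrink. The second term of $m_t$ ensures that it does.

**Lemma 7 (Stability of the radius).** *Let $N=2^k$. Given $\mathcal F_N$, epoch $k$ contains a false alarm with probability at most $1/400$. If $\varphi_k=1$ and there is no false alarm, then $\varphi_{k+1}=1$. Moreover,*
$$
\|\varphi_{k+1}-1\|_{2,N}\le0.05\ \text{ if }\varphi_k=1,\qquad\|\varphi_{k+1}\|_{2,N}\le0.55\,\varphi_k\ \text{ if }\varphi_k>1.\tag{2}
$$
*Finally, $\mathbf E\varphi_k^2\le2$ for all $k$, and almost surely $\varphi_k=1$ for infinitely many $k$.*

Both lemmas are proved in Appendix A.

## 6 Betting on the Averaging Weight

The decrease of $F$ in a round equals the expected gain of the stake $m_t$. We use this to build a potential that dominates the error of every iterate.

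Fix an epoch and let $w_t=\sum_iw_{t,i}$. We also need an account for the second term of $m_t$. Let $n,S,Q,X$ refer to the rounds of the *first* phase that precede round $t$, and define
$$
v_t=S+30\sqrt N+\frac32\sqrt{N+Q/\zeta^2}+\frac{3(2N-n)}{\sqrt N},\qquad u_t=\frac{4\rho\zeta}{N}v_t.
$$
These quantities stop changing when the first phase ends. Since $X\ge0$, $0\le b_1(n)\le120\sqrt N$ and $\zeta\ge2$,
$$
3\sqrt N\le v_t\le\frac{X}{2\zeta}+37.5\sqrt N.\tag{3}
$$
The lower bound gives $m_t\le w_t+u_t$. The *energy* is
$$
\mathcal E_t=f(y_t)+w_t+u_t.
$$

A superscript $-$, as in $\mathcal E_{t+1}^-$, marks the value just after round $t$. It differs from the unmarked value only when a new epoch resets the accounts. With $f_k=f(y_{2^k})$, the energy at the start of epoch $k$ is
$$
\mathcal E_N=f_k+I_k,\qquad\text{where}\quad\frac{300}{\sqrt N}\le I_k:=w_N+u_N\le\frac{151\,\bar R\varphi_k\zeta_k}{\sqrt N}.\tag{4}
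$$

Call round $t$ *tame* if $\mathbf E_t\|g_t\|^2\le\zeta^2$. Under (M), every round is tame.

**Lemma 8 (Key inequality).** *In a tame round,*
$$
f(x_t)\le\mathcal E_t\le f(x_t)+2w_t+2u_t,\qquad\Big\|\mathcal E^-_{t+1}+\frac{10}Nw^-_{t+1}\Big\|_{2,t}\le\mathcal E_t.
$$

*Proof.* Tameness gives $\mathbf E_tc_t^2\le1$. The curve $\gamma(s)=z_t+e^{-sh_t}(y_t-z_t)$ satisfies $\gamma'(s)=-h_t(\gamma(s)-z_t)$, and $x_t=\gamma(U_t)$. Hence
$$
f(y_{t+1})-f(y_t)=-h_t\int_0^1\langle\nabla F(\gamma(s)),\gamma(s)-z_t\rangle\,ds=-m_t\mathbf E_tc_t.\tag{5}
$$
Integrating the absolute value instead, and using Jensen's inequality, gives
$$
|f(x_t)-f(y_t)|\le m_t\mathbf E_t|c_t|\le w_t+u_t.
$$
This proves the first claim.

Let $a_i=\alpha_ic_t$, $\hat a_i=\max\{a_i,-1/4\}$ and $Z_i=1+\hat a_i-2\alpha_i^2-\mathbf E_ta_i$. Let $Z=v^-_{t+1}-\mathbf 1\{j=1\}\mathbf E_tc_t$, where $j$ is the phase of round $t$. By (5),
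$$
\mathcal E^-_{t+1}+\frac{10}Nw^-_{t+1}=f(y_t)+\sum_iw_{t,i}Z_i+\frac{4\rho\zeta}NZ.
$$
By Minkowski's inequality, it suffices to prove $\|Z_i\|_{2,t}\le1$ and $\|Z\|_{2,t}\le v_t$.

We have $0\le\hat a_i-a_i\le a_i^2$ and $|\hat a_i|\le|a_i|$. So $Z_i$ has conditional mean in $[1-2\alpha_i^2,1-\alpha_i^2]$ and conditional variance at most $\alpha_i^2$. Therefore $\mathbf E_tZ_i^2\le(1-\alpha_i^2)^2+\alpha_i^2\le1$.

If $j>1$, then $Z=v_t$. If $j=1$, then
$$
Z=v_t-\frac3{\sqrt N}+(c_t-\mathbf E_tc_t)+\frac32\Delta,\qquad0\le\Delta\le\min\Big\{\frac{\|g_t\|}{\zeta},\frac{\|g_t\|^2}{2\zeta^2\sqrt N}\Big\},
$$
where $\Delta$ is the increment of $\sqrt{N+Q/\zeta^2}$. The conditional mean of $Z$ lies in $[0,v_t-2/\sqrt N]$, and its conditional standard deviation is at most $5/2$. Since $v_t\ge3\sqrt N$,
$$
\mathbf E_tZ^2\le v_t^2-\frac{4v_t}{\sqrt N}+\frac4N+\frac{25}4\le v_t^2.\qquad\blacksquare
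$$

**Remark.** The proof of Theorem 4 uses differentiability only through the chain rule along $\gamma$. For convex $F$, this rule holds at almost every $s$, for every choice of subgradient.

To cross the boundaries between epochs, we add the future deposits to the energy. For $t$ in epoch $k$, let
$$
Y_t=\mathcal E_t+\sum_{l>k}\|I_l\|_{2,t}.
$$

**Lemma 9 (Energy across epochs).** *In a tame round, $\|Y_{t+1}\|_{2,t}\le Y_t$. Also, $Y_{2^k}\ge f_k$ and $\mathbf E[Y_{2^k}-f_k]\le C\bar R\,2^{-k/2}$.*

*Proof.* The tower property gives $\big\|\|I_l\|_{2,t+1}\big\|_{2,t}=\|I_l\|_{2,t}$. If round $t+1$ starts epoch $k+1$, then $\mathcal E_{t+1}\le\mathcal E^-_{t+1}+I_{k+1}$. The first claim now follows from Lemma 8 and Minkowski's inequality.

Next, $Y_{2^k}-f_k=\sum_{l\ge k}\|I_l\|_{2,2^k}$. Since $\zeta_l$ is independent of $\varphi_l$, (4) and Lemma 7 give $(\mathbf EI_l^2)^{1/2}\le C\bar R\,2^{-l/2}$. Apply Jensen's inequality and sum over $l\geq k$. $\blacksquare$

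The last lemma says that an epoch halves the error, up to the target accuracy. In epoch $k$, let $\tau$ be the round after the first false alarm, or $\tau=2N$ if there is none. For $\lambda\ge1$, put
$$
\varepsilon_k=\lambda\bar R\sqrt{\ln(2\lambda\bar R)/2^k}.
$$

**Lemma 10 (Progress in one epoch).** *Suppose that $\varphi_k=1$, and that the oracle has conditional second moment at most $\zeta_k^2$ at every point of norm at most $\bar R$. Then, for every $\lambda\ge1$,*
$$
\mathbf E_N\mathcal E^-_\tau\le\tfrac12f_k+\omega_F(\lambda)+C\zeta_k^2\varepsilon_k.
$$

The proof is in Appendix B. Because the energy is a supermartingale, its final value is controlled by its average over the epoch, and Lemma 6 bounds that average. This step replaces the use of convexity in the usual last-iterate arguments.

## 7 Proofs of the Main Results

### 7.1 Proof of Theorem 3

We first show that the position comes arbitrarily close to optimal, and then that the iterates stay near $x^*$. The random variables $\zeta_k$ serve the first step, since they occasionally exceed the unknown local size of the gradients.

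**Step 1: $\liminf_kf_k=0$ almost surely.** Choose an integer $M\ge2$ with
$$
M^2\ge1+\max_{\|x\|\le\bar R}\|\nabla F(x)\|^2.
$$
By (V), Lemma 10 applies whenever $\varphi_k=1$ and $\zeta_k=M$. For $a>0$, define the event $B_k(a)=\{\varphi_k=1,\ f_k\le a\}\in\mathcal G_k$.

Fix $a$. By (1), we can choose $\lambda$ with $\omega_F(\lambda)\le a/20$. For all large $k$, the term $CM^2\varepsilon_k$ in Lemma 10 is also at most $a/20$. On $B_k(a)\cap\{\zeta_k=M\}$ we then have $\mathbf E_N\mathcal E^-_\tau\le0.6a$.

By Markov's inequality and Lemma 7, with conditional probability at least $1-\frac23-\frac1{400}\ge\frac14$, there is no false alarm and $\mathcal E^-_\tau\le0.9a$. In that case $\tau=2N$ and $B_{k+1}(0.9a)$ occurs. Thus, for all large $k$,
$$
\mathbf P\big(B_{k+1}(0.9a)\mid\mathcal G_k\big)\ge2^{-1-M}\,\mathbf 1_{B_k(a)}.
$$
By Lévy's conditional Borel–Cantelli lemma, if $B_k(a)$ almost surely occurs infinitely often, then so does $B_k(0.9a)$. By Lemma 7, the premise holds for $a=1+\max_{\|x\|\le\bar R}f(x)$. Induction completes the step.

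**Step 2: the iterates stay close.** Since $\nabla F$ is continuous and vanishes at $x^*$, every small enough $r>0$ satisfies $\|\nabla F(x)\|\le1$ for $\|x-x^*\|\le2r$. Fix such an $r$. The function $f$ is strictly increasing along rays from $x^*$, so we can choose
$$
0<a<\min\Big\{r,\ \min_{\|x-x^*\|=r}f(x)\Big\},
$$
and then $f(y)\le a$ implies $\|y-x^*\|\le r$.

Suppose that $\mathcal E_t\le a$. Then $\|y_t-x^*\|\le r$, and for every value of $U_t$,
$$
\|x_t-y_t\|\le2Rh_t=m_t/\zeta\le\mathcal E_t\le r.
$$
Hence $\|x_t-x^*\|\le2r$ and $\mathbf E_t\|g_t\|^2\le2\le\zeta^2$, so round $t$ is tame.

By Lemma 9, the process $(Y_t)_{t\ge2^k}$, stopped when $\mathcal E_t$ first exceeds $a$, is a non-negative supermartingale. Since $\mathcal E_t\le Y_t$, Ville's inequality gives
$$
\mathbf P\big(\mathcal E_t>a\text{ for infinitely many }t\mid\mathcal G_k\big)\le\frac{f_k+\mathbf E[Y_{2^k}-f_k\mid\mathcal G_k]}a.
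$$
The second term of the numerator is non-negative and has summable expectations, so it tends to zero almost surely. By Step 1, the right-hand side has limit inferior zero. By Lévy's zero-one law, the left-hand side converges to the indicator of the event.

So, almost surely, $\mathcal E_t\le a$ and $\|x_t-x^*\|\le2r$ for all large $t$. Let $r\to0$ along a sequence. $\blacksquare$

### 7.2 Proof of Theorem 4

All rounds are tame. Fix $\lambda$ and write $\omega=\omega_F(\lambda)$. We track the product $f_k\varphi_k$, because in each epoch one of its two factors contracts. We have $f_{k+1}\le\mathcal E^-_{2N}$, and Lemma 8 gives
$$
\|\mathcal E^-_{2N}\|_{2,N}\le f_k+I_k,\qquad\mathbf E_N\mathcal E^-_{2N}\le\mathbf E_N\mathcal E^-_\tau.
$$

If $\varphi_k=1$, then Cauchy–Schwarz, (2), (4) and Lemma 10 yield
$$
\mathbf E_N[f_{k+1}\varphi_{k+1}]\le\mathbf E_N\mathcal E^-_\tau+0.05(f_k+I_k)\le0.55f_k+\omega+C\zeta_k^2\varepsilon_k.
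$$
If $\varphi_k>1$, then Cauchy–Schwarz, (2) and (4) yield
$$
\mathbf E_N[f_{k+1}\varphi_{k+1}]\le0.55\varphi_k(f_k+I_k)\le0.55f_k\varphi_k+C\zeta_k\varphi_k^2\varepsilon_k.
$$
We take expectations, using $\mathbf E\varphi_k^2\le2$ and the independence of $\zeta_k$ from $\varphi_k$:
$$
\mathbf E[f_{k+1}\varphi_{k+1}]\le0.55\,\mathbf E[f_k\varphi_k]+\omega+C\varepsilon_k.
$$
Now $f_0\varphi_0\le D$, $\varepsilon_k=2^{-k/2}\varepsilon_0$ and $0.55<2^{-1/2}$. Unrolling the recursion gives $\mathbf Ef_k\le C(\omega+\varepsilon_k)$. By Lemma 9, also $\mathbf EY_{2^k}\le C(\omega+\varepsilon_k)$.

Choose $k$ with $N=2^k\le T<2N$. By Lemma 9, $Y_t^2$ is a non-negative supermartingale. Ville's inequality gives
$$
\mathbf P\Big(\sup_{t\ge N}Y_t>sY_N\ \Big|\ \mathcal F_N\Big)\le s^{-2}\qquad\text{for }s\ge1.
$$
Integrating over $s$ and using $f(x_t)\le Y_t$, we obtain
$$
\mathbf E\sup_{t\ge T}f(x_t)\le2\,\mathbf EY_N\le C(\omega+\varepsilon_k).
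$$
The stated bound follows from $N>T/2$ and $\bar R\le16\bar D$. A convex function with a minimizer is weakly coherent and has $\omega_F(1)=0$, which gives the last claim. $\blacksquare$

### 7.3 Proof of Theorem 5

We will verify the constraint on the modulus on all of $\mathbb R^d$, so we may rescale to $G=D=1$ and $x_0=0$. Let $\epsilon$ be the minimum in the statement, and put
$$
s=\frac1{8\sqrt T},\qquad\mu=\max\Big\{1,\frac{\epsilon\sqrt T}2\Big\}\le\sqrt T.
$$

**The functions.** Let $q(0)=0$. Let $q'$ interpolate linearly between the values $0,\mu s,s$ at the points $0,\frac14,\frac12$, and let it equal $s$ afterwards. For a unit vector $u$, define $F_u(x)=q(\|x-u\|)$. This function is variationally coherent with minimizer $u$, and $\|\nabla F_u\|\le\mu s\le1/8$. Outside the open ball $B_u$ of radius $1/2$ around $u$,
$$
\|\nabla F_u\|=s,\qquad F_u\ge\mu s/8\ge\epsilon/128.
$$

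For all $r$ we have $q(r)\le\mu rq'(r)$. This follows from convexity on $[0,\frac14]$, and from $q(r)\le\mu sr$ and $q'(r)\ge s$ elsewhere. So $\omega_{F_u}(\lambda)=0$ for $\lambda\ge\mu$.

We also have $q(r)-rq'(r)\le\mu s/2$ for all $r$. If $1\le\lambda<\mu$, then $\mu=\epsilon\sqrt T/2$, and
$$
\omega_{F_u}(\lambda)\le\frac{\mu s}2\le\frac\epsilon2\le\epsilon-\frac\lambda{\sqrt T}\le\bar\omega(\lambda).
$$
The oracle adds independent $\mathcal N(0,I/(2d))$ noise to the gradient, so (M) holds.

**The ball $B_u$ is hard to find.** By the Gilbert–Varshamov bound, $\{\pm d^{-1/2}\}^d$ contains at least $e^{d/8}$ points with pairwise Hamming distance at least $d/4$. Their Euclidean distances are at least $1$, so their balls $B_u$ are disjoint.

Let $H_u$ be the event that a query or $\hat x$ lies in $B_u$. Let $\mathbf P_0$ be the law of the interaction when the oracle returns pure noise. Since $\sum_u\mathbf P_0(H_u)\le T+1$, some $u$ in this set satisfies
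$$
\mathbf P_0(H_u)\le(T+1)e^{-d/8}\le e^{-d/16}.
$$

Let $\mathbf P'$ be the law when the mean of the oracle is $\nabla F_u(x)\mathbf 1\{x\notin B_u\}$. This oracle agrees with the true one until $B_u$ is entered, so $H_u$ has the same probability under both. The chain rule gives $\mathrm{KL}(\mathbf P'\|\mathbf P_0)\le Tds^2=d/64$. By data processing,
$$
\mathbf P'(H_u)\le\frac{\mathrm{KL}(\mathbf P'\|\mathbf P_0)+\ln2}{\ln(1/\mathbf P_0(H_u))}\le\frac14+\frac{16\ln2}d\le\frac12.
$$
Hence $F_u(\hat x)\ge\epsilon/128$ with probability at least $1/2$. $\blacksquare$

## 8 Discussion of Limitations and Future Work

**Optimality.** On convex functions Theorem 4 is optimal up to a constant. For other moduli, we do not know whether $\lambda$ is needed inside the logarithm. Theorem 5 uses Gaussian noise, so it concerns assumption (M) rather than almost surely bounded gradients. Our numerical constants are large and have not been optimized.

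**Unbounded gradients.** Theorem 3 allows arbitrary growth of $\nabla F$, but it needs a known bound on the variance and gives no rate. A finite-time bound under (V) would be a natural next step.

**Additional adaptivity.** Our bounds do not improve when $F$ is smooth and the noise is small. The question of Orabona and Pál (2021) about last-iterate adaptivity in that regime is not settled here.

**Several minimizers.** Under weak coherence, Theorem 4 controls function values. We make no claim that the iterates select a single minimizer.

## A Proofs for Section 5

*Proof of Lemma 6.* The case $Q=0$ is immediate, so assume $Q>0$. The targets follow projected gradient descent on a set of diameter $R/2$, with non-increasing step sizes $\eta_s=R/(2\sqrt{Q_s})$, where $Q_s$ is the running value of $Q$. Initial rounds with $Q_s=0$ can be discarded. The standard bound (Streeter and McMahan, 2010) gives, for $\|z\|\le R/4$,
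$$
\sum_s\langle g_s,z_s-z\rangle\le\frac{(R/2)^2}{2\min_s\eta_s}+\frac12\sum_s\eta_s\|g_s\|^2\le\frac{R\sqrt Q}4+\frac{R\sqrt Q}2\le R\sqrt Q.
$$
Choosing $z$ of norm $R/4$, opposite to $\sum_sg_s$, we get
$$
2\zeta S=P-\frac1R\sum_s\langle g_s,z_s\rangle\ge P+\frac\Theta4-\sqrt Q.
$$
Therefore
$$
X\ge P+\frac\Theta4+b_j(n)+2\sqrt Q,\tag{6}
$$
and in particular $X\ge P$.

No alarm was raised in the first $n-1$ rounds, and the last round changes $P+\Theta/8$ by at most $\frac98\sqrt Q$. Hence $P+\Theta/8\ge-b_j(n)-2\sqrt Q$. With (6), this gives $X\ge\Theta/8\ge0$. Finally,
$$
\sum_s\langle g_s,x_s-x^*\rangle\le RP+D\Theta\le(R+8D)X.\qquad\blacksquare
$$

*Proof of Lemma 7.* We use the inequality of Dubins and Savage (1965). If $M_n$ is a martingale with $M_0=0$ whose increments have conditional variances $V_1,V_2,\dots$, then for $a,b>0$,
$$
\mathbf P\big(\exists n:\ M_n\ge a+b(V_1+\dots+V_n)\big)\le\frac1{1+ab}.
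$$

Condition on the past at the start of a phase with $R\ge\bar R$. Since $\|x^*\|\le R/8$ and $F$ is weakly coherent,
$$
P+\frac\Theta8\ge\frac1R\sum_s\langle g_s,x_s-x^*\rangle\ge-M_n,\qquad M_n=\frac1R\sum_s\langle\nabla F(x_s)-g_s,x_s-x^*\rangle.
$$
Stopped at the end of the phase, $M_n$ is a martingale. By (V), its increments have conditional variance at most $(9/8)^2\le2$. An alarm requires $M_n>b_j(n)$. Taking $a=60\sqrt{N/j}$ and $b=30\sqrt{j/N}$ shows that this has probability at most $1/1800$.

Let $A$ be the number of false alarms in epoch $k$. Conditioning phase by phase gives $\mathbf P(A\ge i\mid\mathcal F_N)\le1800^{-i}$. This proves the first claim, and it gives
$$
\mathbf E_N\big[4^A\mathbf 1\{A\ge1\}\big]\le\sum_{i\ge1}450^{-i}\le\frac1{400}.\tag{7}
$$
The final radius of the epoch is a power of two that bounds $\|y_{2N}\|$, and it is at most $2^A\max\{\rho_k,\bar R\}$. So $\varphi_{k+1}\le2^A\varphi_k$. Together with (7), this proves both statements about the case $\varphi_k=1$.

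Suppose that $\varphi_k>1$, so that $\varphi_k\ge2$. If $A=0$, the epoch is a single phase, and $h_t\ge2/N$ throughout. From $\|z_t\|\le\rho_k/4$ we get
$$
(\|y_{t+1}\|-\rho_k/4)_+\le e^{-h_t}(\|y_t\|-\rho_k/4)_+.
$$
Hence $\|y_{2N}\|\le(\frac14+e^{-2})\rho_k\le\rho_k/2$, and $\varphi_{k+1}\le\varphi_k/2$. In all cases, then,
$$
\varphi_{k+1}\le\varphi_k\big(\tfrac12+2^A\mathbf 1\{A\ge1\}\big),
$$
and (7) completes the proof of (2).

By (2), $\mathbf E\varphi_{k+1}^2\le0.55^2\,\mathbf E\varphi_k^2+1.05^2$. Since $\varphi_0=1$, induction gives $\mathbf E\varphi_k^2\le2$. Iterating the second part of (2) gives
$$
\mathbf P(\varphi_k>1,\dots,\varphi_{k+n-1}>1)\le\mathbf E\big[\varphi_{k+n}\mathbf 1\{\varphi_k>1,\dots,\varphi_{k+n-1}>1\}\big]\le0.55^n\,\mathbf E\varphi_k.
$$
Letting $n\to\infty$ for each $k$ proves the last claim. $\blacksquare$

## B Proofs for Section 6

*Proof of Lemma 10.* All expectations are conditional on $\mathcal F_N$. We stay within one epoch and omit the superscript $-$.

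Every round $t<\tau$ has $R\le\bar R$, so it is tame. It belongs to a phase of index at most $J=\log_2(2\bar R)$. By Lemma 8, both $\mathcal E_{t\wedge\tau}$ and its square are supermartingales. Summing the second inequality of that lemma gives $\frac{10}N\mathbf E\sum_{t=N}^{\tau-1}w_{t+1}\le\mathcal E_N$. Since $w_N\le1/\sqrt N$,
$$
\frac1N\,\mathbf E\sum_{t=N}^{\tau-1}w_t\le\frac{\mathcal E_N}{10}+\frac1{\sqrt N}.\tag{8}
$$
Let $\ell=\ln(\sqrt N\mathcal E_N)$. By (4), $\ell\ge1$.

**Step 1: the outcomes have a small sum.** We claim that every stopping time $\sigma$ with $N\le\sigma\le\tau$ satisfies
$$
\mathbf E\sum_{t=N}^{\sigma-1}c_t\le78\sqrt{N\ell}.\tag{9}
$$
If $\ell>N$, this follows from $\mathbf E_tc_t\le1$. Otherwise choose $i\le k$ with $2^i\le\ell<2^{i+1}$. The inequality $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, together with $\alpha_i\le1/4$, gives
$$
\ln\big(1+\max\{\alpha_ic_t,-\tfrac14\}-2\alpha_i^2\big)\ge\alpha_ic_t-2\alpha_i^2c_t^2-3\alpha_i^2.
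$$
The factors $1+10/N$ reduce the logarithm of the wealth by at most $10$ in total. By Jensen's inequality, $\mathbf E\ln w_{\sigma,i}\le\ln\mathbf E\mathcal E_\sigma\le\ln\mathcal E_N$. Hence
$$
\alpha_i\,\mathbf E\sum_{t=N}^{\sigma-1}c_t\le\ell+(i+1)\ln2+10+5\alpha_i^2N\le13\ell.
$$
Since $\alpha_i\ge\frac16\sqrt{\ell/N}$, (9) follows.

**Step 2: the average error is small.** For $j\le J$, let $n_j,Q_j,X_j$ be the quantities of Lemma 6 for the rounds of phase $j$ that precede $\sigma$. This set of rounds may be empty. Put $\mathcal X_\sigma=\sum_{j\le J}X_j$. Since $\sum_jn_j\le N$,
$$
\sum_{j\le J}b_j(n_j)\le180\sqrt{NJ},\qquad\mathbf E\sum_{j\le J}\sqrt{Q_j}\le\Big(J\,\mathbf E\sum_{j\le J}Q_j\Big)^{1/2}\le\zeta\sqrt{NJ}.
$$
With (9), this gives
$$
\mathbf E\mathcal X_\sigma\le CN\delta,\qquad\text{where}\quad\delta=\frac{\zeta(\sqrt\ell+\sqrt J)}{\sqrt N}.
$$
Before $\tau$ we have $\|x_t\|\le\bar R\le16\bar D$ and $R+8D\le2\bar R$. Definition 2, unbiasedness and Lemma 6 give
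$$
\frac1N\mathbf E\sum_{t=N}^{\tau-1}f(x_t)\le\omega_F(\lambda)+\frac\lambda N\mathbf E\sum_{t=N}^{\tau-1}\langle g_t,x_t-x^*\rangle\le\omega_F(\lambda)+C\lambda\bar R\delta.\tag{10}
$$
All $X_j$ are non-negative, so $X_1\le\mathcal X_\sigma$. Taking $\sigma=t\wedge\tau$ and using (3),
$$
\mathbf E[u_t\mathbf 1\{t<\tau\}]\le\frac{2\bar R}N\mathbf E\mathcal X_{t\wedge\tau}+\frac{150\bar R\zeta}{\sqrt N}\le C\bar R\delta.\tag{11}
$$

**Step 3: from the average to the end of the epoch.** Let $N\le t<2N$. The event $\{\tau\le t\}$ requires a false alarm, so it has probability at most $1/400$. Since $\mathbf E\mathcal E_\tau^2\le\mathcal E_N^2$, Cauchy–Schwarz gives
$$
\mathbf E\mathcal E_\tau\le\mathbf E\mathcal E_{t\wedge\tau}\le\mathbf E[\mathcal E_t\mathbf 1\{t<\tau\}]+\frac{\mathcal E_N}{20}.
$$
We average over $t$, use $\mathcal E_t\le f(x_t)+2w_t+2u_t$, and insert (8), (10) and (11). For a universal $C_1\ge1$, this yields
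$$
\mathbf E\mathcal E_\tau\le\frac{\mathcal E_N}4+\omega_F(\lambda)+C_1\lambda\bar R\zeta\,\frac{\sqrt\ell+\sqrt J}{\sqrt N}.
$$

It remains to remove $\ell$. For $a,s\ge1$,
$$
a\sqrt{\ln s}\le\frac s4+a\sqrt{2\ln(4a)}.
$$
If $s\le16a^2$, the second term suffices. Otherwise $a\le\sqrt s/4$, and the first term suffices. Apply this with $a=C_1\lambda\bar R\zeta$ and $s=\sqrt N\mathcal E_N$. Since $\sqrt{2\ln(4a)}+\sqrt J\le C\zeta\sqrt{\ln(2\lambda\bar R)}$, we obtain
$$
\mathbf E\mathcal E_\tau\le\frac{\mathcal E_N}2+\omega_F(\lambda)+C\zeta^2\varepsilon_k.
$$
By (4) and $\varphi_k=1$, we have $\mathcal E_N\le f_k+C\zeta\varepsilon_k$, which finishes the proof. $\blacksquare$
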